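# MINIMAX RATES FOR SPARSE CUMULATIVE SLICING ESTIMATION, WITH AN ELBOW AT $q=5-\sqrt{19}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yu and Zhu (2021) used thresholding to estimate a cumulative slicing (CUME) matrix whose rows satisfy $\sum_l|\Theta_{kl}|^q\le s$, with $0\le q<1$. We determine how far their rate can be improved. We assume subGaussian covariates with a well-conditioned covariance matrix whose inverse has bounded absolute row sums. We also assume that $q$ and $s\ge2$ are known, that $p\ge n^\nu$ for some $\nu>1$, and that $\rho=s(\log p/n)^{1-q}\to0$. If the nonzero eigenvalues are bounded away from zero, the minimax rate for the matrix and for its column space is $\rho^{(2-q)/(4-4q)}$. Without the eigenvalue condition, the minimax rate for the matrix in spectral norm has an elbow at $q_*=5-\sqrt{19}$. It is unchanged for $q<q_*$. For $q>q_*$ it is $\rho^{\beta}\log^{1-\beta}(1/\rho)$, where $\beta=(1+2q)/(2+q^2)$. At $q=q_*$ our bounds differ by a factor $\log(1/\rho)$. The lower bounds hold for standard normal covariates, and the upper bounds are attained in polynomial time. Finally, when $s(\log p/n)^{(1-q)/2}\to\infty$, we give a two-index model in which the thresholded CUME matrix is inconsistent for every choice of threshold.

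*Key words and phrases:* Cumulative slicing estimation, elbow phenomenon, minimax lower bound, sparsity, sufficient dimension reduction, thresholding.

## 1. Introduction

### 1.1. Background

Let $Y$ be a real response and $\mathbf x\in\mathbb R^p$ a covariate vector. Sufficient dimension reduction looks for the central subspace, the smallest subspace onto which $\mathbf x$ can be projected without losing information about $Y$. Sliced inverse regression (Li (1991), SIR) estimates it from the means of $\mathbf x$ within slices of the response. Cumulative slicing estimation (Zhu, Zhu and Feng (2010), CUME) uses all cut points at once. Put
$$\Sigma=\operatorname{var}(\mathbf x),\quad \Omega=\Sigma^{-1},\quad \mathbf m(y)=\operatorname{cov}\{\mathbf x,I(Y\le y)\},\quad \Lambda=E\{\mathbf m(Y)\mathbf m^{\rm T}(Y)\}.$$
The CUME matrix is $\Theta=\Omega\Lambda\Omega$. Let $P$ be the orthogonal projection onto its column space, which is the central subspace under the usual linearity and coverage conditions.

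Wang, Yu and Zhu (2021) studied this problem when $p$ is much larger than the sample size $n$. They placed $\Omega$ and $\Theta$ in the row-wise $\ell_q$ classes of Bickel and Levina (2008), with radii $s_1$ and $s$. For a thresholded estimate of $\Theta$, and for the resulting estimate of $P$, they obtained the rate
$$s_1^{1-q}\,s\,(\log p/n)^{(1-q)^2/2}. \tag{1.1}$$

Related optimality results concern exact sparsity. Tan, Shi and Yu (2020) and Lin et al. (2021) found minimax rates for sparse SIR. With $s$ active covariates, and with fixed structural dimension and signal strength, the error is of order $\{s\log(ep/s)/n\}^{1/2}$. Huang, Tian and Lin (2023) allowed the structural dimension to grow. Mai et al. (2023) analyzed a slicing-free method for a fixed number of exactly sparse directions. For $p=o(n)$ without sparsity, Liu, Zhang and Li (2026) removed a logarithm from the bound of Wang, Yu and Zhu (2021). We know of no minimax result for the class underlying (1.1) with $q>0$.

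### 1.2. What thresholding leaves unused

For a covariance matrix in a Bickel–Levina class, thresholding attains the rate $s(\log p/n)^{(1-q)/2}$, and Cai and Zhou (2012) proved this rate optimal. One might therefore expect that the only room for improvement in (1.1) lies in the factor $s_1^{1-q}$ and the square in the exponent.

However, a CUME matrix has two further properties. First, it is the Gram matrix of the coordinates of the curve $\mathbf b(y)=\Omega\mathbf m(y)$. This curve can be estimated directly, so an entry formed from two small coordinates is much less noisy than one that involves a large coordinate. Second, $\mathbf b$ is a cumulative curve, and is nearly Lipschitz on the quantile scale of $Y$. This forces the eigenvalues of $\Theta$ to decay in every model. The optimal rate is determined by how these two properties interact with sparsity.

### 1.3. Contributions

Write
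$$\rho=s\Big(\frac{\log p}{n}\Big)^{1-q},\qquad \alpha=\frac{2-q}{4(1-q)},\qquad \beta=\frac{1+2q}{2+q^2},\qquad q_*=5-\sqrt{19}\approx0.641.$$
We keep the assumptions of Wang, Yu and Zhu (2021) that $\mathbf x$ is subGaussian, that $\Sigma$ is well conditioned, and that $\Omega$ has bounded absolute row sums. We drop their $\ell_q$ condition on $\Omega$. For known $q$ and $s\ge2$, with $p\ge n^\nu$, $\nu>1$ and $\rho\to0$, we prove three results.

1. Under their lower bound on the nonzero eigenvalues of $\Lambda$, the minimax rate for $\Theta$ and for $P$ is $\rho^\alpha$. This is the best rate that can replace (1.1).
2. Without that bound, the rank is unrestricted. The minimax rate for $\Theta$ in spectral norm remains $\rho^\alpha$ if $q<q_*$, and slows to $\rho^\beta\log^{1-\beta}(1/\rho)$ if $q>q_*$. This is our main result.
3. Their estimate of $\Theta$ can be inconsistent for every threshold once $s\gg(n/\log p)^{(1-q)/2}$. Consistent estimation remains possible for $s\ll(n/\log p)^{1-q}$.

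Table 1 compares the exponents.

**Table 1.** Power of $\log p/n$ in the spectral norm error when $s$ and $s_1$ are bounded, ignoring factors of $\log(1/\rho)$.

| | $q=0$ | $q=0.5$ | $q=0.8$ |
|---|---|---|---|
| The bound (1.1) | 0.5 | 0.125 | 0.020 |
| Minimax rate for sparse covariance matrices | 0.5 | 0.250 | 0.100 |
| Minimax rate for $\Theta$, with the eigenvalue condition | 0.5 | 0.375 | 0.300 |
| Minimax rate for $\Theta$, without it | 0.5 | 0.375 | 0.197 |

Section 2 describes the estimates and states the theorems. Section 3 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Main Results

### 2.1. Definitions and notation

We observe $n$ independent copies of $(\mathbf x,Y)$. For a matrix $A$, let $\|A\|$ and $\|A\|_F$ be the spectral and Frobenius norms. Let $\|A\|_\infty$ be the largest absolute entry, $\|A\|_1$ the largest absolute row sum, and $\|A\|_{2,\infty}$ the largest Euclidean length of a row. We write $|A|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\mathbf 1$ for the matrix of ones. For a set $R$ of index pairs, $A[R]$ equals $A$ on $R$ and is zero elsewhere.

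Fix $c_0\ge400$, and consider the following conditions.

- **(A1)** The rank $d$ of $\Lambda$ is positive, and its $d$th largest eigenvalue satisfies $\lambda_d(\Lambda)\ge c_0^{-1}$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.
- **(A3)** $\operatorname{pr}(|\mathbf e^{\rm T}\mathbf x|\ge u)\le\exp(1-u^2/c_0)$ for all unit vectors $\mathbf e$ and all $u\ge0$.
- **(A4)** $\|\Omega\|_1\le c_0$.
- **(A5)** $\max_k\sum_l|\Theta_{kl}|^q\le s$, where $0^0=0$.

Up to the naming of constants, Wang, Yu and Zhu (2021) assume all five. The number 400 only ensures that our examples satisfy them. Let $\mathcal M_1$ be the class of distributions satisfying (A1)–(A5), and let $\mathcal M_2$ be the class satisfying (A2)–(A5).

Throughout, $q\in[0,1)$ and $\nu>1$ are fixed, and as $n\to\infty$,
$$p\ge n^\nu,\qquad s\ge2,\qquad \rho\to0. \tag{2.1}$$
Put $t=(\log p/n)^{1/2}$ and $\ell=\log(1/\rho)$. Then $\rho=st^{2-2q}$ and $\rho^\alpha=s^\alpha t^{1-q/2}$, so that
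$$t\le\rho^\alpha\le\rho^{1/2}. \tag{2.2}$$
The letters $c$ and $C$ denote positive constants that depend only on $(q,\nu,c_0)$. The notation $a\asymp b$ means $c\le a/b\le C$. All inequalities are asserted for sufficiently large $n$.

### 2.2. The optimal rate under the eigenvalue condition

We first estimate the curve $\mathbf b$. Split the sample into four parts of size $n_0=\lfloor n/4\rfloor$. Let $y_1,\dots,y_{n_0}$ be the responses in the first part, and define
$$\boldsymbol\xi=n_0^{-1/2}\{I(Y\le y_1),\dots,I(Y\le y_{n_0})\}^{\rm T},\qquad F=n_0^{-1/2}\{\mathbf b(y_1),\dots,\mathbf b(y_{n_0})\}.$$
Given the first part, $F=\Omega\operatorname{cov}(\mathbf x,\boldsymbol\xi)$ is a $p\times n_0$ matrix of least squares coefficients. Let $\mathcal T_\tau$ replace each row $\mathbf f$ of a matrix by $(1-\tau/\|\mathbf f\|)_+\mathbf f$. We run the recursion
$$F_{j+1}=\mathcal T_\tau(F_j+c_0^{-1}G_j),\qquad j=0,\dots,J-1, \tag{2.3}$$
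twice. Below, $C_1\ge1$ is a sufficiently large constant, and leftover observations are discarded.

**First run.** Divide the second part into $J=\lceil\ell^2\rceil$ equal batches. Take $F_0=0$ and $\tau=C_1J^{1/2}t$. Let $G_j$ be the sample covariance of $\mathbf x$ and $\boldsymbol\xi-F_j^{\rm T}\mathbf x$ in batch $j$. Call the last iterate $\check F$.

**Second run.** Let $\check G$ be the sample covariance of $\mathbf x$ and $\boldsymbol\xi-\check F^{\rm T}\mathbf x$ in the third part. Divide the fourth part into $J=\lceil\rho^{-2/3}\ell^{-3}\rceil$ equal batches, and let $\widehat\Sigma_j$ be the sample covariance matrix of $\mathbf x$ in batch $j$. Take $F_0=\check F$, $\tau=C_1t$ and $G_j=\check G-\widehat\Sigma_j(F_j-\check F)$. Set
$$\bar F=J^{-1}\sum_{j=0}^{J-1}F_j,\qquad \widetilde\Theta=\bar F\bar F^{\rm T}.$$
Let $\widetilde P$ project onto the eigenvectors of $\widetilde\Theta$ whose eigenvalues exceed $c_0^{-3}/2$.

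The ingredients of this procedure are known. Penalized regression on constructed responses is used in Lasso-SIR (Lin, Zhao and Liu (2019)). The second run is a variance-reduced proximal gradient method (Xiao and Zhang (2014)) with averaged iterates (Polyak and Juditsky (1992)). Javanmard and Montanari (2018) used condition (A4) for coordinatewise control of the Lasso.

**Theorem 1.** *Assume (2.1). Then*

1. $\displaystyle\sup_{\mathcal M_1}\operatorname{pr}\big(\|\widetilde\Theta-\Theta\|_F+\|\widetilde P-P\|_F>C\rho^\alpha\big)\le C/p$;
2. $\displaystyle\inf_{\widehat\Theta}\sup_{\mathcal M_1}\operatorname{pr}\big(\|\widehat\Theta-\Theta\|\ge c\rho^\alpha\big)\ge\tfrac12$ *and* $\displaystyle\inf_{\widehat P}\sup_{\mathcal M_1}\operatorname{pr}\big(\|\widehat P-P\|\ge c\rho^\alpha\big)\ge\tfrac12$.

*The infima are over all estimates. Part 2 holds even for linear models with* $\mathbf x\sim N(0,I_p)$.

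The lower bound has $\Omega=I_p$. Hence $\rho^\alpha$ is also the minimax rate over the class of Wang, Yu and Zhu (2021), for every $s_1\ge1$. Since $\rho^\alpha\le s^{1/2}t^{1-q}$, it is of smaller order than (1.1) whenever $q>0$ or $s\to\infty$.

For $q=0$, Theorem 1 gives the familiar rate of sparse SIR. For $q>0$, the squared rate has the form $R_q(\log p/n)^{1-q/2}$ known from sparse principal component analysis (Birnbaum et al. (2013); Cai, Ma and Wu (2013); Vu and Lei (2013)). The additional step is to show that a condition on the rows of $\Theta$ corresponds to the radius $R_q\asymp s^{2\alpha}$.

### 2.3. The optimal rate without the eigenvalue condition

Conditions (A1) and (A2) imply $d\le c_0^2/4$, because $\operatorname{trace}(\Lambda)\le c_0/4$. They thus exclude both weak directions and a growing structural dimension. In practice, $d$ is chosen from the estimated eigenvalues of $\Theta$. A spectral norm bound over $\mathcal M_2$ controls all these eigenvalues without presupposing a gap. Define
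$$\psi=\begin{cases}\rho^\alpha,&q<q_*,\\ \rho^\beta\ell^{1-\beta},&q\ge q_*.\end{cases}$$

We attain this rate by multiplying $\widetilde\Theta$ entrywise by a matrix of weights. The weights are chosen jointly, subject to bounds on their row sums.

**Levels.** Let $g(u)=u^{2/3}\log^{1/3}(e+1/u)$, which is increasing. Put $\mu_j=2^{-j}$, and let $L$ be the least integer with $\mu_L\le\psi$. Define
$$a_j=(\mu_j/s)^{1/(2-2q)},\qquad N_j=g(\mu_j)/a_j^2,\qquad \eta_j=\mu_j^{1/2}t,$$
$$\theta_j=\max\big\{\eta_jN_j^{-1/2},\ (\eta_j^2/s)^{1/(2-q)}\big\},\qquad D_j=s\theta_j^{-q},\qquad \delta_j=\eta_jD_j^{1/2},$$
and let $\delta=\psi+\sum_{j=0}^{L-1}\delta_j$. Set $T_0=\{1,\dots,p\}$ and $T_j=\{k:\widetilde\Theta_{kk}\le a_j^2\}$ for $1\le j\le L$. For $0\le j<L$, let $R_j=(T_j\times T_j)\setminus(T_{j+1}\times T_{j+1})$.

**Weights.** Let $\mathcal W$ consist of the symmetric matrices $W$ with entries in $[0,1]$ that vanish on $T_L\times T_L$ and satisfy $\|W[R_j]\|_1\le D_j$ for all $j<L$. Define the seminorm $\|A\|_\star$ as the infimum of all $\kappa\ge0$ for which $A=A_1+A_2^{\rm T}+A_3+A_4$, where

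- every column of $A_1[R_j]$ and of $A_2[R_j]$ has length at most $\kappa\eta_j$, for each $j<L$;
- $\|A_3\|_\infty\le\kappa t^2$ and $\|\,|A_4|\,\|\le\kappa\delta$.

Our estimate is $\widetilde\Theta\circ\widehat W$, where
$$\widehat W\in\arg\min_{W\in\mathcal W}\|\widetilde\Theta\circ(\mathbf 1-W)\|_\star. \tag{2.4}$$
This is a semidefinite program of polynomial size. It suffices to solve it to additive accuracy one.

**Theorem 2.** *Assume (2.1). Then*

1. *for* $q\ne q_*$, $\displaystyle\sup_{\mathcal M_2}\operatorname{pr}\big(\|\widetilde\Theta\circ\widehat W-\Theta\|>C\psi\big)\le C/p$, *and for* $q=q_*$ *the same holds with* $\ell\psi$ *in place of* $\psi$;
2. *for every* $q\in[0,1)$, $\displaystyle\inf_{\widehat\Theta}\sup_{\mathcal M_2}\operatorname{pr}\big(\|\widehat\Theta-\Theta\|\ge c\psi\big)\ge\tfrac12$.

*Part 2 holds even if* $\mathbf x\sim N(0,I_p)$.

The location of the elbow follows from the identity
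$$\beta-\alpha=\frac{q(q^2-10q+6)}{4(1-q)(2+q^2)}, \tag{2.5}$$
since $q_*$ is the root of the quadratic in $(0,1)$. Thus, for estimating $\Theta$ in spectral norm, (A1) can be dropped at no cost when $q<q_*$. Dropping it costs a power of $\rho$ when $q>q_*$.

The lower bound above the elbow comes from the following models. A response that records the position and sign of the largest of several normal indices appears in Huang, Tian and Lin (2023). We combine it with one further index, which decides the half of its range in which $Y$ falls.

**Example 1.** Let $\mathbf x\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $V\sim U(0,1)$ be independent. Let $\mathbf v_1,\dots,\mathbf v_r$ be orthonormal, with $r\ge2$, and let $\mathbf w$ be orthogonal to all of them. Put $z_i=\mathbf v_i^{\rm T}\mathbf x$, $i_*=\arg\max_i|z_i|$, and
$$Y=\frac{2rI(\mathbf w^{\rm T}\mathbf x+\varepsilon<0)+2(i_*-1)+I(z_{i_*}<0)+V}{4r}.$$
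Define $\zeta=E\max_i|z_i|$, $\mu=\zeta^2/(48r^3)$, $\chi=[2/\{\pi(1+\|\mathbf w\|^2)\}]^{1/2}$ and $\bar{\mathbf v}=r^{-1/2}\sum_i\mathbf v_i$. We show in Section S4 that
$$\Theta=\mu\sum_{i=1}^r\mathbf v_i\mathbf v_i^{\rm T}+\frac{\sqrt3}{8}\chi\mu^{1/2}(\bar{\mathbf v}\mathbf w^{\rm T}+\mathbf w\bar{\mathbf v}^{\rm T})+\frac{\chi^2}{12}\mathbf w\mathbf w^{\rm T}. \tag{2.6}$$

We give the $\mathbf v_i$ disjoint supports, and make the entries of $\mathbf w$ too small to locate. The cross term in (2.6) then cannot be estimated. Increasing $r$ spreads this term over more rows, so that (A5) permits a longer $\mathbf w$. It also reduces $\mu\asymp r^{-3}\log r$. The first effect outweighs the second when $q>q_*$.

### 2.4. The limit of a single threshold

We now recall the estimate of Wang, Yu and Zhu (2021). Let
$$\widehat{\mathbf m}(y)=n^{-1}\sum_i(\mathbf x_i-\bar{\mathbf x})I(Y_i\le y),\qquad \widehat\Lambda=n^{-1}\sum_i\widehat{\mathbf m}(Y_i)\widehat{\mathbf m}^{\rm T}(Y_i).$$
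Let $\widehat\Omega$ be the CLIME estimate of Cai, Liu and Luo (2011). Before symmetrization, its $k$th column minimizes $\sum_l|u_l|$ subject to $\|\widehat\Sigma\mathbf u-\mathbf e_k\|_\infty\le\lambda_{1n}$. Here $\widehat\Sigma$ is the sample covariance matrix and $\mathbf e_k$ is a coordinate vector. Let $\widehat\Theta(\lambda)$ be obtained from $\widehat\Omega\widehat\Lambda\widehat\Omega$ by deleting all entries of magnitude less than $\lambda$.

**Theorem 3.** *Assume (2.1) and* $st^{1-q}\to\infty$. *Let* $\lambda_{1n}=C_2t$, *with* $C_2$ *a sufficiently large constant. There is a sequence of distributions in* $\mathcal M_1$, *with* $\mathbf x\sim N(0,I_p)$ *and* $d=2$, *along which*
$$\operatorname{pr}\Big\{\inf_{\lambda\ge0}\|\widehat\Theta(\lambda)-\Theta\|\ge\frac1{96\pi}\Big\}\longrightarrow1.$$

The infimum is inside the probability, so the result covers thresholds chosen by cross-validation or by an oracle. By Theorem 1, $\widetilde\Theta$ is consistent along the same sequence. Cai and Liu (2011) showed that a common threshold is suboptimal for covariance matrices with unequal variances. Here all covariates have variance one, and the unequal noise levels come from the Gram structure.

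## 3. Conclusion

Under (2.1), the best rate available in the sparse setting of Wang, Yu and Zhu (2021) is $\rho^\alpha$. The largest radius that permits consistent estimation is, in order of magnitude, the square of the radius beyond which their thresholded matrix can fail. Without the eigenvalue condition, the spectral decay imposed by cumulative slicing preserves the same rate for all $q<5-\sqrt{19}$, and a slower rate takes over above that value.

We have not closed the gap of $\log(1/\rho)$ at the single point $q=q_*$. Our estimates also use $q$, $s$ and $c_0$, and we leave adaptation to these quantities open.

## Supplementary Material

We use two elementary facts throughout. First, $|A|\le B$ entrywise implies $\|A\|\le\|B\|\le\|B\|_F$, and $\|A\|\le\|A\|_1$ for symmetric $A$. Second, suppose that $A$ is obtained from $\Theta$ by setting some entries to zero, and that $\|A\|_\infty\le\theta$. Then (A5) gives
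$$\|A\|_1\le s\theta^{1-q},\qquad \|A\|_{2,\infty}^2\le s\theta^{2-q}. \tag{S.1}$$
Note also that (A2) implies $\sup_y\|\mathbf b(y)\|\le C$. Hence $\operatorname{trace}(\Theta)\le C$ and $\|F\|_F\le C$.

### S1. The diagonal of a sparse CUME matrix

Put $\sigma_k=\Theta_{kk}^{1/2}$ and $\omega^2(a)=\sum_k\min(\sigma_k^2,a^2)$.

**Lemma 1.** *For all* $a>0$, *we have* $\omega^2(a)\le Cg(sa^{2-2q})$ *on* $\mathcal M_2$, *and* $\omega^2(a)\le C(sa^{2-2q})^{2\alpha}$ *on* $\mathcal M_1$.

*Proof.* Let $A$ be an event of probability at most $1/r$, where $r$ is a positive integer. For a unit vector $\mathbf e$, (A3) gives
$$E\{|\mathbf e^{\rm T}\mathbf x|I(A)\}\le\int_0^\infty\min\{r^{-1},e^{1-u^2/c_0}\}\,du\le Cr^{-1}\log^{1/2}(er).$$
Since $\|E\mathbf x\|\le C$, a bound of the same form holds for $\|\operatorname{cov}\{\mathbf x,I(A)\}\|$.

The sets $\{y:\lceil r\operatorname{pr}(Y\le y)\rceil=i\}$, $i=1,\dots,r$, together carry the law of $Y$. Two points $y<y'$ in the same set satisfy $\operatorname{pr}(y<Y\le y')\le1/r$. Choose one point in each nonempty set. The values of $\mathbf b$ at these points span a space of dimension at most $r$, and $\mathbf b(Y)$ lies within $Cr^{-1}\log^{1/2}(er)$ of this space almost surely. As $\Theta=E\{\mathbf b(Y)\mathbf b^{\rm T}(Y)\}$, it follows that
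$$\sum_{j>r}\lambda_j(\Theta)\le Cr^{-2}\log(er). \tag{S.2}$$

Let $T=\{k:\sigma_k\le a\}$ and $u=sa^{2-2q}$. The entries of the principal submatrix $\Theta_{TT}$ have magnitude at most $a^2$, so $\|\Theta_{TT}\|\le u$ by (S.1). By interlacing and (S.2),
$$\sum_{\sigma_k\le a}\sigma_k^2\le ru+Cr^{-2}\log(er).$$
For $u\le1$, the choice $r=\lceil g(u)/u\rceil$ bounds the sum by $Cg(u)$. For $u>1$, the same bound follows from $\operatorname{trace}(\Theta)\le C$. Now group the indices with $\sigma_k>a$ dyadically. Since $g(vu)\le v^{2/3}g(u)$ for $v\ge1$,
$$\omega^2(a)\le\sum_{i\ge0}4^{1-i}\sum_{\sigma_k\le2^ia}\sigma_k^2\le C\sum_{i\ge0}4^{-i/3}g(u)\le Cg(u).$$

Next assume (A1). Then $d\le c_0^2/4$ and $\lambda_d(\Theta)\ge c_0^{-3}$. We use pivoted Cholesky factorization, starting from $\Theta^{(0)}=\Theta$. At step $j$, let $\gamma_j^2$ be the largest diagonal entry of $\Theta^{(j-1)}$. Let $\mathbf u_j$ be the corresponding column divided by $\gamma_j$, and put $\Theta^{(j)}=\Theta^{(j-1)}-\mathbf u_j\mathbf u_j^{\rm T}$. Each $\Theta^{(j)}$ is positive semidefinite of rank $d-j$, so $\Theta=\sum_{j\le d}\mathbf u_j\mathbf u_j^{\rm T}$.

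The entries of $\mathbf u_j$ have magnitude at most $\gamma_j$. Hence each row of $\mathbf u_j\mathbf u_j^{\rm T}$ is dominated in absolute value by the pivot row of $\Theta^{(j-1)}$. By induction, $\Theta^{(j)}$ satisfies (A5) with radius $2^js$. Weyl's inequality and (S.1) give
$$c_0^{-3}\le\lambda_j(\Theta)\le\|\Theta^{(j-1)}\|\le2^ds\gamma_j^{2-2q}.$$
Therefore $\sum_k|u_{jk}|^q\le2^ds\gamma_j^{-q}\le Cs^{1+q/(2-2q)}=Cs^{2\alpha}$. Finally,
$$\omega^2(a)\le a^{2-q}\sum_k\sigma_k^q\le a^{2-q}\sum_{j,k}|u_{jk}|^q\le Cs^{2\alpha}a^{2-q}=C(sa^{2-2q})^{2\alpha}.\qquad\square$$

### S2. Estimation of the curve, and proof of Theorem 1, part 1

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1986)). If $Z_1,\dots,Z_m$ are independent and centered, with $E\|Z_i\|^j\le j!B^j/2$ for all $j\ge2$, then
$$\operatorname{pr}\Big(\Big\|m^{-1}\sum_iZ_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{mu^2}{2B^2+2Bu}\Big). \tag{S.3}$$

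Let $\mathbf z$ be a vector-valued function of $(\mathbf x,Y)$ such that $\|\mathbf z\|$ has subGaussian norm at most $\kappa$. Apply (S.3) to the centered versions of $X_k\mathbf z$, $X_k$ and $\mathbf z$, for $k=1,\dots,p$. For a sample of size $m\ge\log p$, this gives
$$\|\widehat{\operatorname{cov}}(\mathbf x,\mathbf z)-\operatorname{cov}(\mathbf x,\mathbf z)\|_{2,\infty}\le C\kappa(\log p/m)^{1/2} \tag{S.4}$$
with probability at least $1-Cp^{-2}$. For a fixed matrix $A$, the subGaussian norm of $\|A^{\rm T}\mathbf x\|$ is at most $C\|A\|_F$. This follows from (A3) by applying the triangle inequality for the subexponential norm to the squared coordinates. Also, $\|\boldsymbol\xi\|\le1$.

Let $\mathbf f_k$ denote the rows of $F$, and put
$$\omega_*^2(a)=\sum_k\min(\|\mathbf f_k\|^2,a^2),\qquad \Delta=\omega(t)+\rho^\alpha.$$
By Lemma 1 and (2.2), $\Delta^2\le Cg(\rho)\le C\rho^{2/3}\ell^{1/3}$ on $\mathcal M_2$, and $\Delta\le C\rho^\alpha$ on $\mathcal M_1$.

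**Lemma 2.** *On* $\mathcal M_2$, *the following hold with probability at least* $1-C/p$:

(a) $\|FF^{\rm T}-\Theta\|_F\le Ct$, *and* $\omega_*^2(a)\le2\omega^2(a)+Ct^2$ *for all* $a>0$;

(b) $\|\bar F-F\|_F\le C\Delta$;

(c) $\bar F=F+E_1+E_2$, *where* $\|E_1\|_{2,\infty}\le Ct$ *and* $\|E_2\|_F\le C\rho\ell^5$.

*Proof.* The first claim in (a) is (S.3) applied to the bounded matrices $\mathbf b(y_i)\mathbf b^{\rm T}(y_i)$. For the second, let $T=\{k:\sigma_k\le a\}$. Then $\sum_{k\in T}\|\mathbf f_k\|^2$ is an average of $n_0$ independent variables in $[0,C]$, with mean $\sum_{k\in T}\sigma_k^2$. By the scalar Bernstein inequality, it is at most twice its mean plus $Ct^2$, with probability at least $1-p^{-2}$. There are at most $p$ such nonempty sets $T$. Each index outside $T$ contributes at most $a^2$ to $\omega_*^2(a)$, so (a) follows.

We condition on a first part for which (a) holds. In particular, $\omega_*(\tau)\le(\tau/t)\omega_*(t)\le C(\tau/t)\Delta$ for $\tau\ge t$.

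In either run, put $Z_j=G_j-\Sigma(F-F_j)$. Call step $j$ *good* if $\|Z_j\|_{2,\infty}\le\tau$. We have
$$F_j+c_0^{-1}G_j=F+c_0^{-1}Z_j+(I_p-c_0^{-1}\Sigma)(F_j-F).$$
The map $\mathcal T_\tau$ is a proximal map, so it is nonexpansive in the Frobenius norm. If $\|\mathbf z\|\le\tau$, then $\|\mathcal T_\tau(\mathbf f+\mathbf z)\|\le\|\mathbf f\|$, and hence $\|\mathcal T_\tau(\mathbf f+\mathbf z)-\mathbf f\|\le2\min(\|\mathbf f\|,\tau)$. With $\gamma=1-c_0^{-2}$, a good step therefore satisfies
$$\|F_{j+1}-F\|_F\le\gamma\|F_j-F\|_F+2\omega_*(\tau).$$
If all steps before $j$ are good, then
$$\|F_j-F\|_F\le\gamma^j\|F_0-F\|_F+2c_0^2\omega_*(\tau). \tag{S.5}$$

In both runs $Jt^2\le J\rho\to0$, so every batch has at least $\log p$ observations. Moreover, $F_j$ is independent of batch $j$, so (S.4) applies conditionally on the data used earlier.

In the first run, $\omega_*(\tau)\le CC_1\ell\Delta\to0$. If all earlier steps are good, (S.5) gives $\|F_j\|_F\le2\|F\|_F+1$. Then (S.4) gives $\|Z_j\|_{2,\infty}\le CJ^{1/2}t$, with $C$ independent of $C_1$. For large $C_1$, step $j$ is thus good with conditional probability at least $1-Cp^{-2}$. Since $\gamma^J\le\rho^\alpha\le\Delta$, a run of good steps yields $\|\check F-F\|_F\le CC_1\ell\Delta$.

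In the second run,
$$Z_j=\{\check G-\Sigma(F-\check F)\}-(\widehat\Sigma_j-\Sigma)(F_j-\check F).$$
If all earlier steps are good, (S.5) gives $\|F_j-\check F\|_F\le CC_1\ell\Delta$. Applying (S.4) to the two terms gives
$$\|Z_j\|_{2,\infty}\le Ct+CC_1tJ^{1/2}\ell\Delta\le Ct(1+C_1\ell^{-1/3}).$$
This is at most $C_1t$ for large $C_1$ and large $n$. We have used (S.4) at most $n\le p$ times, so all steps of both runs are good with probability at least $1-C/p$. We now absorb $C_1$ into $C$.

Averaging (S.5) over the second run gives $\|\bar F-F\|_F\le C\ell\Delta/J+C\Delta$, which proves (b).

For (c), note that $\mathcal T_\tau$ moves each row by at most $\tau$. Thus
$$F_{j+1}-F_j=c_0^{-1}\Sigma(F-F_j)+U_j,\qquad \|U_j\|_{2,\infty}\le2\tau.$$
Average over $j$, and let $\bar U$ be the average of the $U_j$. Then
$$\bar F-F=c_0\Omega\bar U-c_0J^{-1}\Omega(F_J-F_0).$$
By (A4), the rows of the first term have length at most $Ct$. The second term has Frobenius norm at most $C\ell\Delta/J\le C\rho\ell^5$. $\square$

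*Proof of Theorem 1, part 1.* On $\mathcal M_1$, Lemma 2(a) and (b) give $\|\widetilde\Theta-\Theta\|_F\le C(\Delta+t)\le C\rho^\alpha$. By Weyl's inequality, $\widetilde P$ has rank $d$. The Davis–Kahan theorem of Yu, Wang and Samworth (2015, Thm. 2) then gives
$$\|\widetilde P-P\|_F\le2^{3/2}\|\widetilde\Theta-\Theta\|_F/\lambda_d(\Theta)\le C\rho^\alpha.\qquad\square$$

### S3. Proof of Theorem 2, part 1

We work on the event of Lemma 2. By (2.5) and $\beta<1$, we have $\psi\ge\rho^{\min(\alpha,\beta)}$ and $\min(\alpha,\beta)<1$. Hence
$$t\le\psi,\qquad \rho\ell^5=o(\psi),\qquad \mu_L>\psi/2. \tag{S.6}$$

**Step 1: the size of $\delta$.** Substituting the two expressions in the definition of $\theta_j$ gives
$$\delta_j=\min\Big\{\rho^\alpha\mu_j^{\vartheta}\log^{q/12}(e+1/\mu_j),\ \ \rho^{1/(2-q)}\mu_j^{(1-q)/(2-q)}\Big\}, \tag{S.7}$$
where
$$\vartheta=1-\alpha-\frac q{12}=\frac{q^2-10q+6}{12(1-q)}.$$

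If $q<q_*$, then $\vartheta>0$, and the first terms in (S.7) sum to at most $C\rho^\alpha$.

If $q>q_*$, then $\vartheta<0$. Bound the logarithm by $C\ell$, and put $\mu_*=\ell(\rho/\ell)^{3q/(2+q^2)}$. Direct calculation gives
$$\rho^\alpha\mu_*^\vartheta\ell^{q/12}=\rho^{1/(2-q)}\mu_*^{(1-q)/(2-q)}=\ell(\rho/\ell)^\beta=\psi.$$
Use the first term of (S.7) when $\mu_j\ge\mu_*$, and the second otherwise. Both sums are geometric and at most $C\psi$.

If $q=q_*$, then $\alpha=\beta$ and $1-\beta=q/12$. Each of the $L\le C\ell$ terms is then at most $C\psi$.

It therefore suffices to show that the error is at most $C\delta$. We also record that $\delta_j\le\mu_j$, by (S.7) and $\rho\le\mu_j$. Consequently,
$$D_jt^2=\delta_j^2/\mu_j\le\delta_j. \tag{S.8}$$

**Step 2: two properties of the seminorm.** Entrywise multiplication by numbers in $[0,1]$ does not increase $\|\cdot\|_\star$, by its definition. We also claim that
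$$\|A\circ W\|\le4\delta\|A\|_\star\qquad\text{for all }W\in\mathcal W. \tag{S.9}$$
Suppose that the columns of $B$ have length at most $\eta$, and that $W'$ has entries in $[0,1]$ and row sums at most $D$. By the Cauchy–Schwarz inequality,
$$\|(B\circ W')\mathbf v\|^2\le\sum_kD\sum_lB_{kl}^2v_l^2\le D\eta^2\|\mathbf v\|^2.$$
Now take a decomposition of $A$ at level $\kappa$. The last display bounds the norms of $A_1\circ W[R_j]$ and $A_2^{\rm T}\circ W[R_j]$ by $\kappa\delta_j$. By (S.8), the norm of $A_3\circ W[R_j]$ is also at most $\kappa\delta_j$. Finally, $\|A_4\circ W\|\le\kappa\delta$. Summing proves (S.9).

**Step 3: the estimated levels.** Put $H=\bar F-E_1=F+E_2$. By Lemma 2 and (S.6), $\|HH^{\rm T}-\Theta\|_F\le C\psi$.

Let $1\le j\le L$. Since $a_j/t=(\mu_j/\rho)^{1/(2-2q)}\to\infty$ uniformly in $j$, the rows of $H$ indexed by $T_j$ have length at most $2a_j$. Thus any entry of $\Theta_{T_jT_j}$ of magnitude above $8a_j^2$ is at most twice the corresponding entry of $|HH^{\rm T}-\Theta|$ in magnitude. Applying (S.1) to the other entries gives
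$$\|\,|\Theta_{T_jT_j}|\,\|\le s(8a_j^2)^{1-q}+C\psi\le C\mu_j. \tag{S.10}$$
Let $F_{T_j}$ consist of the rows of $F$ indexed by $T_j$. Lemma 2(a) and (S.10) give
$$\|F_{T_j}\|^2\le C\mu_j. \tag{S.11}$$
This also holds for $j=0$, because $\|F\|_F\le C$.

For $0\le j<L$, the rows of $\bar F$ outside $T_{j+1}$ are longer than $a_{j+1}$. Lemmas 1 and 2 give
$$a_{j+1}^2\,\#(T_j\setminus T_{j+1})\le2\omega_*^2(a_{j+1})+2\|\bar F-F\|_F^2\le C\{g(\mu_{j+1})+g(\rho)\}\le Cg(\mu_j).$$
Since $a_{j+1}\asymp a_j$, we obtain
$$\#(T_j\setminus T_{j+1})\le CN_j. \tag{S.12}$$

**Step 4: the noise.** Put $\Xi=\widetilde\Theta-\Theta$. By Lemma 2 and (S.6),
$$\Xi=FE_1^{\rm T}+E_1F^{\rm T}+E_1E_1^{\rm T}+A_4,\qquad \|A_4\|_F\le C(t+\rho\ell^5)\le C\psi.$$
By (S.11), the columns of $(FE_1^{\rm T})[R_j]$ have length at most $C\eta_j$. Also, $\|E_1E_1^{\rm T}\|_\infty\le Ct^2$. Hence $\|\Xi\|_\star\le C$.

**Step 5: comparison with oracle weights.** Let $W^*_{kl}=I(|\Theta_{kl}|>\theta_j)$ on $R_j$, and let $W^*$ vanish on $T_L\times T_L$. By (A5), $W^*\in\mathcal W$. Put $B=|\Theta|\circ(\mathbf 1-W^*)$. Every pair in $R_j$ has an index in $T_j\setminus T_{j+1}$, so (S.1) and (S.12) give
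$$\|B[R_j]\|\le C\min\big\{(N_js\theta_j^{2-q})^{1/2},\ s\theta_j^{1-q}\big\}.$$
If $\theta_j=\eta_jN_j^{-1/2}$, the first term in the minimum equals $\delta_j$. Otherwise, the second does. Together with (S.10) for $j=L$, this gives $\|B\|\le C\delta$. In particular, $\|\Theta\circ(\mathbf 1-W^*)\|_\star\le C$.

By the definition of $\widehat W$, allowing an optimization error of one,
$$\|\widetilde\Theta\circ(\mathbf 1-\widehat W)\|_\star\le1+\|\Xi\|_\star+\|\Theta\circ(\mathbf 1-W^*)\|_\star\le C.$$
Hence $\|\Theta\circ(\mathbf 1-\widehat W)\|_\star\le C$ as well. Now write
$$\widetilde\Theta\circ\widehat W-\Theta=\Xi\circ\widehat W-\{\Theta\circ(\mathbf 1-\widehat W)\}\circ W^*-\Theta\circ(\mathbf 1-\widehat W)\circ(\mathbf 1-W^*).$$
The first two terms have norm at most $C\delta$, by (S.9). The third is dominated entrywise by $B$. The error is therefore at most $C\delta$, and Step 1 completes the proof. $\square$

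### S4. Proof of (2.6)

The three discrete variables in the definition of $Y$ are independent and uniform on their ranges. Thus $Y$ is uniform on $[0,1]$, and $\mathbf m(y)=\int_0^yE(\mathbf x\mid Y=u)\,du$.

By sign symmetry, $E(z_i\mid Y)$ equals $\zeta\operatorname{sign}(z_i)$ if $i_*=i$, and is zero otherwise. The component of $\mathbf x$ orthogonal to the $\mathbf v_i$ has conditional mean $\chi\mathbf w$ if $Y<1/2$, and $-\chi\mathbf w$ if $Y>1/2$. Therefore
$$\mathbf m(y)=\sum_{i=1}^rh_i(y)\mathbf v_i+\chi h_0(y)\mathbf w,\qquad h_0(y)=\min(y,1-y).$$
Here $h_i$ consists of a symmetric tent of height $\zeta/(4r)$ on $[(i-1)/(2r),i/(2r)]$, together with its translate by $1/2$.

The functions $h_1,\dots,h_r$ are nonzero on disjoint sets. We have $\int h_i^2=\zeta^2/(48r^3)=\mu$ and $\int h_0^2=1/12$. Since $h_0(y)+h_0(y+1/2)=1/2$ on $[0,1/2]$,
$$\int h_ih_0=\frac12\cdot\frac{\zeta}{16r^2}=\frac{\sqrt3}8\Big(\frac\mu r\Big)^{1/2}.$$
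As $\Theta=\Lambda=\int\mathbf m\mathbf m^{\rm T}$, this proves (2.6). $\square$

### S5. The lower bounds in Theorems 1 and 2

**Lemma 3.** *Let* $1\le N,D\le n$ *be integers. There are a constant* $c_1=c_1(\nu)\in(0,1)$ *and a finite set* $\mathcal V\subset\mathbb R^p$ *with the following properties.*

(a) *Each* $\mathbf w\in\mathcal V$ *vanishes on the first* $N$ *coordinates and has exactly* $D$ *nonzero entries, all equal to* $c_1t$. *Distinct elements satisfy* $\|\mathbf w-\mathbf w'\|\ge c_1tD^{1/2}$.

(b) *Let* $(\mathbf x,\varepsilon,V)$ *be as in Example 1, and let* $Y=f(\mathbf x,\mathbf w^{\rm T}\mathbf x+\varepsilon,V)$, *with* $f$ *not depending on* $\mathbf w$. *Then every rule for identifying* $\mathbf w\in\mathcal V$ *from* $n$ *observations has maximal error probability at least* $1/2$.

*Proof.* Among the last $p-N$ coordinates, form $D$ disjoint blocks of size $Q=\lfloor(p-N)/D\rfloor\ge p^{1-1/\nu}/2$. A word in $\{1,\dots,Q\}^D$ selects one coordinate from each block. At most $2^DQ^{D/2}$ words lie within Hamming distance $D/2$ of a given word. Greedy selection therefore gives a set satisfying (a), with
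$$\log\#\mathcal V\ge(D/2)\log(Q/4)\ge(1-1/\nu)(D/4)\log p.$$
By data processing, the Kullback–Leibler divergence between any two of the sample laws is at most $n\|\mathbf w-\mathbf w'\|^2/2\le c_1^2D\log p$. For small $c_1$, Fano's inequality gives (b). $\square$

If the targets associated with distinct $\mathbf w$ are at distance at least $2u$, Lemma 3 shows that every estimate has error at least $u$ with probability at least $1/2$, for some $\mathbf w$. All models below have $\mathbf x\sim N(0,I_p)$, so they satisfy (A2)–(A4).

*Proof of Theorem 1, part 2.* Apply Lemma 3 with
$$N=\lfloor(s/2)^{1/(1-q)}\rfloor,\qquad D=\lfloor(s/2)(N^{1/2}/t)^q\rfloor.$$
Both are positive. Also, $Nt^2\le\rho^{1/(1-q)}\to0$ and $Dt^2\asymp\rho^{2\alpha}\to0$, so both are at most $n$.

Let $\mathbf u_{\mathbf w}=a(\mathbf e_1+\dots+\mathbf e_N)+\mathbf w$, where $a>0$ makes this a unit vector. The value of $a$ does not depend on $\mathbf w$. Take $Y=\mathbf u_{\mathbf w}^{\rm T}\mathbf x+\varepsilon$. With $\varphi$ the standard normal density,
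$$\mathbf m(y)=-2^{-1/2}\varphi(y/\sqrt2)\,\mathbf u_{\mathbf w},\qquad \Theta=(4\sqrt3\pi)^{-1}\mathbf u_{\mathbf w}\mathbf u_{\mathbf w}^{\rm T}.$$
Thus (A1) holds. All entries of $\mathbf u_{\mathbf w}$ lie in $[0,N^{-1/2}]$, so
$$\sum_l|\Theta_{kl}|^q\le N^{1-q}+D(t/N^{1/2})^q\le s,$$
and (A5) holds. For distinct $\mathbf w$ and $\mathbf w'$, the inner product $v=\mathbf u_{\mathbf w}^{\rm T}\mathbf u_{\mathbf w'}$ lies in $[0,1]$. The spectral distance between the two projections is
$$(1-v^2)^{1/2}\ge(1-v)^{1/2}=\|\mathbf w-\mathbf w'\|/\sqrt2\ge c\rho^\alpha.$$
Since $\Theta$ is a fixed multiple of $P$, both lower bounds follow. $\square$

*Proof of Theorem 2, part 2.* For $q<q_*$, use Theorem 1 and $\mathcal M_1\subset\mathcal M_2$. Let $q\ge q_*$, and take Example 1 with
$$r=\big\lceil(\ell/\rho)^{q/(2+q^2)}\big\rceil.$$
Then $\zeta^2\asymp\log r\asymp\ell$. Writing $u=\rho/\mu$, we have
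$$\mu\asymp\ell(\rho/\ell)^{3q/(2+q^2)}\to0,\qquad u\asymp(\rho/\ell)^{(1-q)(2-q)/(2+q^2)}\to0,\qquad r\asymp u^{-q/\{(1-q)(2-q)\}}.$$
For a small constant $c_2\in(0,1)$, let $K=\lfloor c_2(s/\mu^q)^{1/(1-q)}\rfloor$ and $N=rK$. Then $K\to\infty$, and
$$Kt^2\asymp c_2\mu u^{1/(1-q)},\qquad Nt^2\asymp c_2\mu u^{2/(2-q)}, \tag{S.13}$$
with implied constants independent of $c_2$. In particular, $N\le n$.

Divide the first $N$ coordinates into $r$ groups of size $K$. Let $\mathbf v_i$ equal $K^{-1/2}$ on group $i$ and zero elsewhere. Let $\mathbf w$ range over the set in Lemma 3, with $D=N$.

By (2.6), $\Theta$ has three kinds of nonzero entries. Those within a group equal $\mu/K$. Those between a group and the support of $\mathbf w$ are at most $t(\mu/N)^{1/2}$. Those within the support of $\mathbf w$ are at most $t^2$. Use (S.13) and $\mu u=\rho=st^{2-2q}$. The respective contributions to $\sum_l|\Theta_{kl}|^q$, for any $k$, are at most
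$$K^{1-q}\mu^q\le c_2^{1-q}s,$$
$$N^{1-q/2}\mu^{q/2}t^q=(Nt^2)^{1-q/2}\mu^{q/2}t^{2q-2}\le Cc_2^{1-q/2}s,$$
$$Nt^{2q}=Nt^2s/\rho\le Cc_2u^{q/(2-q)}s.$$
Thus (A5) holds if $c_2$ is small enough, and all these models lie in $\mathcal M_2$.

The value of $\chi$ is the same for all $\mathbf w$. It is bounded away from zero, because $\|\mathbf w\|^2\le Nt^2\to0$. For distinct $\mathbf w$ and $\mathbf w'$, (2.6) gives
$$\|\Theta_{\mathbf w}-\Theta_{\mathbf w'}\|\ge\|(\Theta_{\mathbf w}-\Theta_{\mathbf w'})\bar{\mathbf v}\|=\frac{\sqrt3}8\chi\mu^{1/2}\|\mathbf w-\mathbf w'\|\ge c(\mu Nt^2)^{1/2}.$$
By (S.13),
$$(\mu Nt^2)^{1/2}\asymp\mu u^{1/(2-q)}\asymp\ell(\rho/\ell)^{(1+2q)/(2+q^2)}=\psi.$$
Lemma 3 completes the proof. $\square$

### S6. Proof of Theorem 3

Let $K=\lfloor s^{1/(1-q)}\rfloor$. Then $Kt\to\infty$ and $Kt^2\to0$, so $K\le n$. In Example 1, take $r=2$, $\mathbf w=0$, $\mathbf v_1=\mathbf e_1$ and $\mathbf v_2=K^{-1/2}(\mathbf e_2+\dots+\mathbf e_{K+1})$. Here $\zeta=2/\sqrt\pi$, so
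$$\Theta=(96\pi)^{-1}(\mathbf v_1\mathbf v_1^{\rm T}+\mathbf v_2\mathbf v_2^{\rm T}).$$
This model belongs to $\mathcal M_1$. Each statement below holds with probability tending to one.

We first identify $\widehat\Omega$. By (S.4), $\|\widehat\Sigma-I_p\|_\infty\le\lambda_{1n}/2$ when $C_2$ is large. A vector $\mathbf u$ that is feasible for column $k$ satisfies
$$1-\lambda_{1n}\le\widehat\Sigma_{kk}|u_k|+(\lambda_{1n}/2)\sum_{l\ne k}|u_l|.$$
The vector $(1-\lambda_{1n})\mathbf e_k/\widehat\Sigma_{kk}$ is feasible, and the display shows that it is the unique minimizer. Thus $\widehat\Omega$ is diagonal, with diagonal entries in $[1/2,1]$. It follows that
$$|\widehat\Lambda_{kl}|/4\le|(\widehat\Omega\widehat\Lambda\widehat\Omega)_{kl}|\le|\widehat\Lambda_{kl}|. \tag{S.14}$$

Next, $\max_{i,l}|\widehat m_l(Y_i)-m_l(Y_i)|\le Ct$. To see this, condition on $Y_i$, apply (S.4) to the other observations, and take a union bound over $i$. Restoring observation $i$ changes each sample covariance by at most $C\max_{j,l}|X_{jl}|/n\le Ct$. Since $\sup_y|m_l(y)|\le CK^{-1/2}$ for $l\ge2$, we obtain
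$$\max_{k,l\ge2}|\widehat\Lambda_{kl}|\le C(K^{-1}+t^2)=o(t). \tag{S.15}$$

Now consider the first row. For $l>K+1$,
$$\widehat\Lambda_{1l}=n^{-1}\sum_i(X_{il}-\bar X_l)\phi_i,\qquad \phi_i=n^{-1}\sum_j\widehat m_1(Y_j)I(Y_i\le Y_j).$$
By the preceding bound and the Glivenko–Cantelli theorem, $\phi_i=\int_{Y_i}^1h_1+o_p(1)$ uniformly in $i$. The sample variance $\widehat v$ of the $\phi_i$ therefore converges in probability to a positive absolute constant.

Given the responses and the first $K+1$ covariates, the entries $\widehat\Lambda_{1l}$ with $l>K+1$ are independent $N(0,\widehat v/n)$ variables. For a small constant $c_3=c_3(\nu)>0$, each exceeds $4c_3t$ in magnitude with conditional probability at least $p^{-(1-1/\nu)/2}$. The number that do so is conditionally binomial, with mean at least $p^{(1+1/\nu)/2}/2\gg n$. By (S.14), at least $n$ entries $(\widehat\Omega\widehat\Lambda\widehat\Omega)_{1l}$ with $l>K+1$ have magnitude at least $c_3t$.

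These events do not depend on $\lambda$. If $\lambda\le c_3t$, all these entries survive thresholding, while the corresponding entries of $\Theta$ are zero. Hence
$$\|\widehat\Theta(\lambda)-\Theta\|\ge c_3t\,n^{1/2}=c_3(\log p)^{1/2}\to\infty.$$
If $\lambda>c_3t$, then (S.14) and (S.15) show that all entries with $k,l\ge2$ are deleted. Hence
$$\|\widehat\Theta(\lambda)-\Theta\|\ge\mathbf v_2^{\rm T}\Theta\mathbf v_2=(96\pi)^{-1}.\qquad\square$$

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics* **36**, 2577–2604.

Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *The Annals of Statistics* **41**, 1055–1084.

Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association* **106**, 672–684.

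Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106**, 594–607.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *The Annals of Statistics* **41**, 3074–3110.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics* **40**, 2389–2420.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics* **46**, 2593–2622.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics* **49**, 1–20.

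Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. *Journal of the American Statistical Association* **114**, 1726–1739.

Liu, J., Zhang, Y. and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Mai, Q., Shao, X., Wang, R. and Zhang, X. (2023). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. arXiv:2304.06201.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications* **30**, 143–148.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* **30**, 838–855.

Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: Optimal rates and adaptive estimation. *The Annals of Statistics* **48**, 64–85.

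Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics* **41**, 2905–2947.

Wang, C., Yu, Z. and Zhu, L. (2021). On cumulative slicing estimation for high dimensional data. *Statistica Sinica* **31**, 223–242.

Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization* **24**, 2057–2075.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–323.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association* **105**, 1455–1466.
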